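# A Poisson-Clock Proof of Ergodicity and Perturbation Bounds for the $M_t/M_t/1$ Queue with Balking, Catastrophes, Server Failures and Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence bounds of Zeifman, Satin, Kovalev and Ammar for the $M_t/M_t/1$ queue with balking, catastrophes, server failures and repairs, under their assumption of bounded intensities. Each bound is the triangle inequality for one stochastic matrix, averaged over a Poisson process. Under exponential convergence, the same averaging bounds the effect of small perturbations; here the weights must have bounded consecutive ratios and the initial norms must be finite. The printed form of the third convergence bound and one perturbation constant need correction. We prove the corrected statements and give counterexamples to the printed ones.

## 1. Introduction

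The state probabilities of a queue with time-dependent intensities can rarely be found in closed form. It is therefore useful to know how fast the queue forgets its initial state, and how sensitive it is to errors in the intensities.

This paper treats a single-server queue in which customers may refuse to join a long line, and a catastrophe removes all customers and disables the server. A network node that loses its buffer on a restart is a typical example. The main result of Zeifman, Satin, Kovalev and Ammar [1, Theorems 1–3] is weak ergodicity of this queue, with explicit rates in three norms, whenever the integral of the rate diverges. Our aim is a simpler proof.

For constant intensities, Krishna Kumar et al. [2] studied the queue with catastrophes and repairs, and Tarabia [3] added balking. Related nonstationary systems were considered by Di Crescenzo et al. [4] and Ammar et al. [5].

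The proofs in [1, 5, 6] treat the Kolmogorov system as a differential equation in a weighted Banach space and quote the logarithmic norm estimate for its Cauchy operator. For the third bound, [1] also eliminates one unknown and conjugates by an infinite triangular matrix. Its perturbation bounds rest on three further general theorems. The shortest treatment of the weighted bounds known to us is Zeifman's note [7]. It covers diagonal weights and starts from an inequality, stated without derivation, for the upper right derivative of the weighted norm. The familiar coupling at a common catastrophe proves the unweighted bound quickly, but gives nothing when the smallest catastrophe rate is zero.

We use a single identity (Lemma 1): Euler steps of a *fixed* size, taken at Poisson times, solve a linear differential equation exactly on average. Applied to the Kolmogorov system, it reduces the problem to one step of a discrete-time chain. Applied to a scalar equation, it turns the one-step factors into the required exponential. We never differentiate a norm or invert an infinite matrix, and we need no theory of differential equations in weighted spaces.

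The ingredients have a history. For Markov chains, Lemma 1 is Jensen's uniformization [8], in the time-dependent form of van Dijk [9] and Massey and Whitt [10]. The norms and rates are those of [1], and our one-step estimates involve the same column sums as the logarithmic norm. Subtracting the smallest catastrophe rate is Doeblin's argument, also used in [1, 5–7]. Comparing only neighbouring states is the idea of path coupling [11]; see [12] for related estimates for birth-death processes. Section 4 uses the contraction and Lyapunov function scheme of Rudolf and Schweizer [13], and a device of Mitrophanov [14]. What is offered here is their combination into one short proof.

Theorems 1 and 2 below are those of [1]. Theorem 3 of [1] is false as printed. We prove it with the absolute values and the triangular norm that its derivation in [1] requires, and we read Theorem 6 in the same way. In Theorem 4, $\log(N/2)$ must be replaced by $\log N$.

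Section 2 contains the model and the averaging identity. Convergence bounds are proved in Section 3 and perturbation bounds in Section 4. Section 5 gives an application and the counterexamples.

## 2. Model Description and Basic Notions

The process $X(t)$ has states $-1,0,1,\dots$. State $n\ge0$ means a working server and $n$ customers, and state $-1$ means that the server is under repair. The transitions are:

- $-1\to0$ at the repair rate $\lambda_{-1}(t)=\eta(t)$;
- $n\to n+1$ at rate $\lambda_n(t)$, equal to $\lambda(t)$ for $0\le n<k$ and to $\lambda(t)\beta(t)$ for $n\ge k$;
- $n\to n-1$ at rate $\mu_n(t)=\mu(t)$ for $n\ge1$ (we put $\mu_0=0$);
- $n\to-1$ at the catastrophe rate $\gamma_n(t)$ for $n\ge0$.

Here $k\ge1$ is the balking threshold and $0\le\beta(t)\le1$. All these functions are measurable and nonnegative, and we often omit the argument $t$. The vector $\mathbf p=(p_{-1},p_0,p_1,\dots)^T$ of state probabilities satisfies

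$$\mathbf p'(t)=A(t)\mathbf p(t),\tag{2.1}$$

where $A=(a_{ij})$ is the transposed intensity matrix. As in [1], we assume $|a_{ii}(t)|\le L$ for all $i$ and almost all $t$. After a change on a null set, this holds for all $t$.

Let $\|\cdot\|$ be the $l_1$-norm, and let $\mathbf p^*,\mathbf p^{**}$ denote any two probability solutions of (2.1). The chain is *weakly ergodic* if always $\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\to0$. We write $E(t,j)$ for the mean number of customers at time $t$ given $X(0)=j$. There are no customers in state $-1$.

Given weights $1=d_0\le d_1\le\dots$, put

$$\|\mathbf x\|_{1D}=\sum_{i\ge-1}d_{i+1}|x_i|,\qquad \|\mathbf x\|_{1\mathfrak D}=\sum_{n\ge0}d_n|T_n(\mathbf x)|,\qquad T_n(\mathbf x)=\sum_{i\ge n}x_i .$$

These are the diagonal and triangular norms of [1]. The second ignores $x_{-1}$, and is a norm on *zero-sum* vectors, those with $\sum_i x_i=0$. The symbol $\|\cdot\|_\circ$ stands for any of our three norms, with the value $\infty$ allowed. Each is a weighted sum of moduli of bounded linear functionals on $l_1$, so the triangle inequality holds for series and for expectations.

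Let $\mathbf e_i$ be the unit vectors and $\mathbf b_n=\mathbf e_n-\mathbf e_{n-1}$. Comparing coordinates shows that a zero-sum vector with $\|\mathbf x\|_{1\mathfrak D}<\infty$ satisfies

$$\mathbf x=\sum_{n\ge0}T_n(\mathbf x)\,\mathbf b_n.\tag{2.2}$$

Consequently $\|\mathbf x\|\le2\|\mathbf x\|_\circ$ for zero-sum vectors in all three cases.

Fix $0<h\le1/(2L)$, so that

$$P(t)=I+hA(t)$$

is column-stochastic. Let $\tau_1<\tau_2<\cdots$ be the points ("ticks") of a Poisson process of rate $1/h$, and let $m$ be the number of ticks in $[0,t]$. For a matrix function $M$, put

$$\Pi_M(t)=\bigl(I+hM(\tau_m)\bigr)\cdots\bigl(I+hM(\tau_1)\bigr).$$

**Lemma 1.** *Let $M(t)$ be a finite or infinite matrix with measurable entries and locally integrable $l_1$ operator norm. The solution of $\mathbf w'=M\mathbf w$ in $l_1$ is $\mathbf w(t)=\mathbb E\,\Pi_M(t)\mathbf w(0)$.*

**Proof.** Expand the product and collect the terms with exactly $j$ factors $hM$. Given $m$, the unordered ticks are independent and uniform on $[0,t]$, and $\mathbb E\binom mj=(t/h)^j/j!$. So the collected terms, applied to $\mathbf w(0)$, have mean

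$$\int_{0<s_1<\dots<s_j<t}M(s_j)\cdots M(s_1)\mathbf w(0)\,ds_1\cdots ds_j .$$

Likewise, their mean norm is at most $\|\mathbf w(0)\|(\int_0^t\|M\|)^j/j!$, so we may sum over $j$. The sum is the Picard series for $\mathbf w(t)$. ∎

**Lemma 2.** *Let $\alpha$ be locally integrable, and suppose that*

$$\|P(t)\mathbf x\|_\circ\le(1-h\alpha(t))\|\mathbf x\|_\circ\tag{2.3}$$

*for all $t$ and all zero-sum $\mathbf x$ of finite norm. Then*

$$\|\mathbf p^*(t)-\mathbf p^{**}(t)\|_\circ\le e^{-\int_0^t\alpha(s)\,ds}\|\mathbf p^*(0)-\mathbf p^{**}(0)\|_\circ .$$

*If also $\int_0^\infty\alpha(t)\,dt=+\infty$, then $X(t)$ is weakly ergodic.*

**Proof.** We may assume that $\mathbf x=\mathbf p^*(0)-\mathbf p^{**}(0)$ has finite norm. The matrices $P(t)$ preserve zero sums, and (2.3) forces $1-h\alpha\ge0$. Lemma 1, used first for $M=A$ and then for the scalar $M=-\alpha$, gives

$$\|\mathbf p^*(t)-\mathbf p^{**}(t)\|_\circ\le\mathbb E\|\Pi_A(t)\mathbf x\|_\circ\le\|\mathbf x\|_\circ\,\mathbb E\prod_{i\le m}\bigl(1-h\alpha(\tau_i)\bigr)=\|\mathbf x\|_\circ\,e^{-\int_0^t\alpha(s)\,ds}.$$

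If the integral diverges, then $\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\to0$ for finitely supported initial distributions. These are dense among all distributions, and stochastic matrices do not increase $l_1$-distances. Hence the same holds for all initial distributions. ∎

## 3. Bounds on the rate of convergence

It remains to check (2.3). The rates $\gamma_{**}$ and $\gamma_B$ defined below are assumed locally integrable, as the conditions on their integrals presuppose.

**First approach: single states.** Put

$$\gamma^*(t)=\inf_{n\ge0}\gamma_n(t),\qquad \gamma_{**}(t)=\inf_{i\ge-1}\frac{\gamma^*(t)-\sum_jd_{j+1}a_{ji}(t)}{d_{i+1}}.$$

The second formula is [1, (3.5)], written in terms of $A$.

**Theorem 1.** *If $\int_0^\infty\gamma^*(t)\,dt=+\infty$, then $X(t)$ is weakly ergodic, uniformly in the initial conditions, and for all $t\ge0$*

$$\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\le e^{-\int_0^t\gamma^*(s)\,ds}\|\mathbf p^*(0)-\mathbf p^{**}(0)\|\le2e^{-\int_0^t\gamma^*(s)\,ds}.$$

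**Theorem 2.** *If $\int_0^\infty\gamma_{**}(t)\,dt=+\infty$ for some weights, then $X(t)$ is weakly ergodic, and for all $t\ge0$*

$$\|\mathbf p^*(t)-\mathbf p^{**}(t)\|_{1D}\le e^{-\int_0^t\gamma_{**}(s)\,ds}\|\mathbf p^*(0)-\mathbf p^{**}(0)\|_{1D}.$$

**Proof of Theorems 1 and 2.** Row $-1$ of $P$ is $(1-h\eta,h\gamma_0,h\gamma_1,\dots)$. Subtract $h\gamma^*$ from each of its entries. The resulting matrix $R$ is nonnegative and agrees with $P$ on zero-sum vectors. By nonnegativity,

$$\|R\mathbf e_i\|_{1D}=d_{i+1}+h\sum_jd_{j+1}a_{ji}-h\gamma^*\le(1-h\gamma_{**})d_{i+1}.$$

The triangle inequality now gives, for every $\mathbf x$ of finite norm,

$$\|R\mathbf x\|_{1D}\le(1-h\gamma_{**})\|\mathbf x\|_{1D}.\tag{3.1}$$

Lemma 2 yields Theorem 2. Theorem 1 is the case $d_n\equiv1$, in which $\gamma_{**}=\gamma^*$. ∎

**Corollary 1.** *In the setting of Theorem 2, let $W=\inf_{n\ge1}d_{n+1}/n>0$. Then for $j\ge0$*

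$$|E(t,j)-E(t,0)|\le\frac{d_{j+1}}W\,e^{-\int_0^t\gamma_{**}(s)\,ds}.$$

**Proof.** The vector $\Pi_A(t)(\mathbf e_j-\mathbf e_0)$ is the difference of the two nonnegative vectors $\mathbf y=R(\tau_m)\cdots R(\tau_1)\mathbf e_i$, $i=j,0$. By (3.1), for each of them $\sum_{n\ge1}ny_n$ lies between $0$ and $d_{j+1}\Pi_{-\gamma_{**}}(t)/W$. Subtract and apply Lemma 1. ∎

**Second approach: neighbouring states.** For $0\le j<n$, let

$$c_{jn}=\gamma_{n-1}-\gamma_n+\mu_{n-1}\mathbf 1_{\{j=n-1\}}.$$

Put

$$\alpha_n=\lambda_{n-1}+\mu_n+\gamma_n-\frac{d_{n+1}}{d_n}\lambda_n-\sum_{j=0}^{n-1}\frac{d_j}{d_n}|c_{jn}|,\qquad\gamma_B(t)=\inf_{n\ge0}\alpha_n(t).\tag{3.2}$$

**Theorem 3.** *If $\int_0^\infty\gamma_B(t)\,dt=+\infty$ for some weights, then $X(t)$ is weakly ergodic, and for all $t\ge0$*

$$\|\mathbf p^*(t)-\mathbf p^{**}(t)\|_{1\mathfrak D}\le e^{-\int_0^t\gamma_B(s)\,ds}\|\mathbf p^*(0)-\mathbf p^{**}(0)\|_{1\mathfrak D}.$$

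**Proof.** The number $T_j(P\mathbf b_n)$ is the probability that one step from $n$ ends at or above $j$, minus the same probability from $n-1$. The list of transitions gives

$$T_j(P\mathbf b_n)=\begin{cases}hc_{jn},&0\le j<n,\\ 1-h(\lambda_{n-1}+\mu_n+\gamma_n),&j=n,\\ h\lambda_n,&j=n+1,\\ 0,&j>n+1.\end{cases}$$

The value at $j=n$ is nonnegative because $2Lh\le1$. Hence $\|P\mathbf b_n\|_{1\mathfrak D}=(1-h\alpha_n)d_n$. For zero-sum $\mathbf x$ of finite norm, (2.2) gives

$$\|P\mathbf x\|_{1\mathfrak D}\le\sum_{n\ge0}|T_n(\mathbf x)|\,(1-h\alpha_n)d_n\le(1-h\gamma_B)\|\mathbf x\|_{1\mathfrak D}.$$

Apply Lemma 2. ∎

**Corollary 2.** *In the setting of Theorem 3, for $j\ge0$,*

$$|E(t,j)-E(t,0)|\le\frac{d_1+\dots+d_j}{d_1}\,e^{-\int_0^t\gamma_B(s)\,ds}.$$

**Proof.** The mean of a distribution $\mathbf p$ is $\sum_{n\ge1}T_n(\mathbf p)$, and $\|\mathbf e_j-\mathbf e_0\|_{1\mathfrak D}=d_1+\dots+d_j$. ∎

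**Remark 1.** Formula (3.20) of [1] is (3.2) without the absolute values, although they are present in the logarithmic norm [1, (2.8)] from which it is derived. The two rates coincide when all $c_{jn}\ge0$. This holds if $\gamma_n$ is nonincreasing in $n$, as in both examples of [1]. Also, Theorem 3 of [1] is printed with the subscript of the diagonal norm, although it is derived in the triangular norm. Example 2 shows that the estimate needs both corrections.

We make no claim about ergodicity under the signed condition when some $c_{jn}<0$. Nor do we claim the prefactor $(1+d_j)/\inf_n(d_n/n)$ printed in [1, Corollary 2].

**Remark 2.** Theorems 2 and 3 hold, with the same proofs, for nonmonotone weights with $d_0=1$ and $\inf_nd_n>0$. Only the constant in $\|\mathbf x\|\le2\|\mathbf x\|_\circ$ changes.

## 4. Perturbation bounds

Let bars refer to a second queue of the same type with the same threshold. Assume that each of its functions $\bar\eta,\bar\lambda,\bar\mu,\bar\beta,\bar\gamma_n$ is within $\varepsilon$ of the original one. Hats denote differences, so $\hat A=A-\bar A$. Since $\lambda\le L$ and $\bar\beta\le1$, we have $|\hat\lambda_n|\le(L+1)\varepsilon$. Decrease $h$, if necessary, so that $\bar P=I+h\bar A$ is stochastic too.

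We use the condition

$$e^{-\int_s^t\alpha(u)\,du}\le Ne^{-a(t-s)},\qquad 0\le s\le t,\tag{4.1}$$

with constants $a>0$ and, necessarily, $N\ge1$.

**Theorem 4.** *If (4.1) holds for $\alpha=\gamma^*$, then*

$$\limsup_{t\to\infty}\|\mathbf p(t)-\bar{\mathbf p}(t)\|\le\frac{(2L+6)(1+\log N)\,\varepsilon}{a}.$$

For the weighted bounds, put $H=\sup_nd_{n+1}/d_n$ and $K=(2L+6)H\varepsilon$.

**Theorem 5.** *Let (4.1) hold for $\alpha=\gamma_{**}$, and let $H<\infty$ and $K<a$. If both initial distributions have finite $1D$-norm, then*

$$\limsup_{t\to\infty}\|\mathbf p(t)-\bar{\mathbf p}(t)\|_{1D}\le\frac{N^2LK}{a(a-K)}.$$

*If $W=\inf_{n\ge1}d_{n+1}/n>0$, the right side divided by $W$ bounds $\limsup_{t\to\infty}|E(t,0)-\bar E(t,0)|$.*

**Theorem 6.** *Let (4.1) hold for $\alpha=\gamma_B$, and let $H<\infty$ and $K<a$. If both initial distributions have finite $1\mathfrak D$-norm, then*

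$$\limsup_{t\to\infty}\|\mathbf p(t)-\bar{\mathbf p}(t)\|_{1\mathfrak D}\le\frac{N(a\varepsilon+NLK)}{a(a-K)}.$$

*The right side divided by $d_1$ bounds $\limsup_{t\to\infty}|E(t,0)-\bar E(t,0)|$.*

**Proof of Theorems 4–6.** Take $H=1$ in Theorem 4. Put $c=0$ in Theorems 4 and 5, and $c=\varepsilon$ in Theorem 6. The columns of $\hat A$ are

$$\hat A\mathbf e_{-1}=\hat\eta\,\mathbf b_0,\qquad\hat A\mathbf e_n=\hat\lambda_n\mathbf b_{n+1}-\hat\mu_n\mathbf b_n-\hat\gamma_n(\mathbf e_n-\mathbf e_{-1}),\quad n\ge0.$$

Each of $\mathbf b_{n+1}$, $\mathbf b_n$ and $\mathbf e_n-\mathbf e_{-1}$ has norm at most $2H\|\mathbf e_n\|_\circ$. Hence $\|\hat A\mathbf e_n\|_\circ\le K\|\mathbf e_n\|_\circ$. Also $\|\hat A\mathbf e_{-1}\|_\circ\le K\|\mathbf e_{-1}\|_\circ+c$. All three norms are additive on nonnegative vectors, so $\|\hat A\mathbf q\|_\circ\le K\|\mathbf q\|_\circ+c$ for every distribution $\mathbf q$.

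Run both queues on the same ticks, and put

$$\mathbf q=\Pi_A(t)\mathbf p(0),\qquad\bar{\mathbf q}=\Pi_{\bar A}(t)\bar{\mathbf p}(0),\qquad u=\|\mathbf q-\bar{\mathbf q}\|_\circ,\qquad v=\|\mathbf q\|_\circ .$$

By Lemma 1, $\|\mathbf p(t)-\bar{\mathbf p}(t)\|_\circ\le\mathbb Eu$. Let $u_+,v_+$ denote the values just after a tick. Since $P\mathbf q-\bar P\bar{\mathbf q}=P(\mathbf q-\bar{\mathbf q})+h\hat A\bar{\mathbf q}$, inequality (2.3) gives

$$u_+\le(1-h\alpha)u+h\bigl(K\|\bar{\mathbf q}\|_\circ+c\bigr).\tag{4.2}$$

In Theorem 4, this reads $u_+\le(1-h\gamma^*)u+hK$. Iterating and applying Lemma 1 to the linear recursion for the pair $(u,1)$, we obtain

$$\mathbb Eu\le2e^{-\int_0^t\gamma^*}+K\int_0^te^{-\int_s^t\gamma^*}ds\le o(1)+K\int_0^\infty\min(1,Ne^{-as})\,ds.$$

The last integral equals $(1+\log N)/a$, which proves Theorem 4.

In Theorems 5 and 6 we also have $v_+\le(1-h\alpha)v+hL$. For the diagonal norm, this follows from $P\mathbf q=R\mathbf q+h\gamma^*\mathbf e_{-1}$ and (3.1). For the triangular norm, apply (2.3) to $\mathbf q-\mathbf e_{-1}$, whose norm is $v$, and use $\|P\mathbf e_{-1}\|_{1\mathfrak D}=h\eta$. Together with (4.2) and $\|\bar{\mathbf q}\|_\circ\le u+v$, this gives the coordinatewise inequality

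$$\begin{pmatrix}u_+\\v_+\\1\end{pmatrix}\le(I+hM)\begin{pmatrix}u\\v\\1\end{pmatrix},\qquad M=\begin{pmatrix}K-\alpha&K&c\\0&-\alpha&L\\0&0&0\end{pmatrix}.$$

The matrix $I+hM$ is nonnegative, so the inequality can be iterated. By Lemma 1, $\mathbb Eu\le U(t)$, where $U,V$ start from the initial values of $u,v$ and satisfy

$$V'=-\alpha V+L,\qquad U'=-(\alpha-K)U+KV+c.$$

Condition (4.1) gives $\limsup V\le NL/a$. It also holds with $\alpha-K$ and $a-K$ in place of $\alpha$ and $a$. Therefore

$$\limsup_{t\to\infty}U(t)\le\frac{N(c+KNL/a)}{a-K},$$

which is the claimed bound in both cases. The bounds for the means follow because $|\sum_{n\ge1}nx_n|$ is at most $\|\mathbf x\|_{1D}/W$ and at most $\|\mathbf x\|_{1\mathfrak D}/d_1$. ∎

**Remark 3.** The constants in Theorems 5 and 6 are no larger than those of [1] whenever the denominators there are positive. Theorem 5 of [1] has $2K$ in place of $K$. Theorem 6 of [1] has the bound

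$$\frac{\varepsilon N(L+1)(6HLN+a)}{a\,\bigl(a-12\varepsilon HN(L+1)\bigr)},$$

and the comparison follows from $K\le6H(L+1)\varepsilon$ and $N\ge1$. For the means, note that $\inf_n(d_n/n)\le d_1$.

## 5. Numerical Examples

**Example 1.** Take the second model of [1], with $k=100$, $\beta=0.7$,

$$\eta=3+\sin2\pi t,\quad\lambda=1+\sin2\pi t,\quad\mu=5+\cos2\pi t,\quad\gamma_0=2+0.5\cos2\pi t,$$

and $\gamma_n=0$ for $n\ge1$. Here $\gamma^*=0$. With the weights $d_n=2.5\cdot1.5^{\,n-1}$, $n\ge1$, chosen in [1], formula (3.2) gives

$$\alpha_0=\eta+\gamma_0-2.5\lambda\ge\tfrac12,\qquad\alpha_1=\mu-0.5\lambda-0.4\gamma_0\ge2,\qquad\alpha_n\ge\tfrac\mu3-\tfrac\lambda2\ge\tfrac13\quad(n\ge2).$$

So Theorem 3 holds with the factor $e^{-t/3}$. With $L=8$, $H=2.5$, $N=1$ and $a=1/3$, Theorem 6 gives

$$\limsup_{t\to\infty}\|\mathbf p(t)-\bar{\mathbf p}(t)\|_{1\mathfrak D}\le\frac{3963\,\varepsilon}{1-165\,\varepsilon}$$

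for $\varepsilon<1/165$ and initial distributions of finite norm.

**Example 2.** (a) *The absolute values in (3.2) are needed.* Let $\lambda=\mu=\gamma_0=0$, $\eta=1$, $\gamma_n=1$ for $n\ge1$, and $d_n\equiv1$. Without absolute values, (3.2) would give the rate $1$. Start the queue from states $1$ and $0$. The difference of the distributions has coordinates

$$(x_{-1},x_0,x_1)=e^{-t}(t,\,-1-t,\,1).$$

Its $1\mathfrak D$-norm is $(1+t)e^{-t}$ times the initial norm, and $(1+t)e^{-t}>e^{-t}$ for $t>0$.

(b) *The diagonal norm cannot be used in Theorem 3.* Let $\lambda=0$, $\gamma_n\equiv0$, $\eta=\mu=1$ and $d_n=2^n$. All $c_{jn}$ are nonnegative and $\gamma_B=1/2$. Start the queue from states $2$ and $0$. The difference has coordinates

$$(x_0,x_1,x_2)=e^{-t}(-1-t,\,t,\,1).$$

Its $1D$-norm is $(10+6t)e^{-t}$, which exceeds $10e^{-t/2}$ for small $t>0$.

**Example 3.** *Theorem 4 fails with $\log(N/2)$ in place of $\log N$.* Let $k=1$, $\eta=\lambda=99$, $\mu=\beta=0$ and $\gamma_n\equiv1$, so that $L=100$ and $N=a=1$. Perturb only $\beta$, to $\bar\beta=\varepsilon=10^{-3}$.

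Both stationary distributions give mass $0.01$ to state $-1$ and $0.0099$ to state $0$. State $1$ has mass $0.9801$ in the original queue and $0.9801/(1+99\varepsilon)$ in the perturbed one. By Theorem 1,

$$\lim_{t\to\infty}\|\mathbf p(t)-\bar{\mathbf p}(t)\|=2\cdot0.9801\cdot\frac{99\varepsilon}{1+99\varepsilon}>176\,\varepsilon.$$

The bound printed in [1] is $206(1-\log2)\varepsilon<64\,\varepsilon$, whereas Theorem 4 gives $206\,\varepsilon$.
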